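# Asymptotically Sharp Bounds on the Robustness Lost by Monotone Smoothing of Signal Temporal Logic Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control for signal temporal logic replaces a conjunction of $k$ predicates by log-sum-exp, which can understate the robustness by $\ln k$. We determine how much of this loss is avoidable when the curvature, measured in the maximum norm of the predicate values, is at most one. For conjunctions, the least loss is $\ln(k/2)+1/2-o(1)$. A closed-form operator is within $1/5$ of the optimum for every $k$, and the gap tends to zero. For arbitrary formulas in $k$ predicate values, including sampled bounded-time formulas, the worst-case loss of the best monotone smoothing is $2\ln(k/4)+1+o(1)$, whatever the nesting depth. This upper bound is an existence result. When each value occurs once, an explicit recursion is within $3/4$ of the best monotone smoothing.

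## I. Introduction

Signal temporal logic (STL) [2] comes with a quantitative semantics [3] that combines predicate values through minima and maxima. Lindemann, Verginis, and Dimarogonas [1] confine this robustness to a funnel by a feedback law that follows its gradient. To obtain a gradient, they replace each conjunction by log-sum-exp [1, Assumption 2]. They then require the smoothed robustness to have a positive maximum [1, Assumption 4], so a task is rejected if smoothing consumes its margin. Rescaling reduces the loss, but increases the Lipschitz constant of the gradient by the same factor. Richer formulas are left as future work in [1].

Smooth semantics for richer formulas appear in [4]–[6]. They smooth one operator at a time, and their error bounds accumulate along the parse tree. Qualitative requirements on a smooth conjunction are studied in [7].

The closest quantitative result comes from optimization, where log-sum-exp is the standard smoothing of the maximum [8]. Samakhoana and Grimmer [9] proved that a convex smoothing with unit curvature has error at least about $0.8145\ln k$ for large $k$. They also showed that log-sum-exp is not exactly optimal and found optimal smoothings in small dimensions.

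We show that the correct leading constant is $1$, and we determine the additive constant as well. In particular, no operator of the same curvature improves the worst-case loss in [1] by more than $3/8$. We then show that arbitrary formulas asymptotically double the optimal loss among monotone smoothings. To our knowledge, these bounds are new. They concern semantics that depend only on the predicate values. A smoothing tailored to the geometry of particular predicates may do better.

Several ideas are borrowed. The duality between smoothness and strong convexity is used as in [8], and testing convexity along martingales goes back to [10]. The role of balanced partitions in Pinsker's inequality appears in [11]. Lemma 5 adapts the insertion theorem of [12]. The weights in Theorem 2 are those used for unbalanced formulas in quantum query complexity [13], and the spectral quantity in Theorem 4 comes from Boolean complexity [14], [15].

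Section II collects preliminaries, and Section III states the problem. Section IV treats conjunctions and Section V general formulas. Examples and conclusions follow in Sections VI and VII.

## II. Notation and Preliminaries

The all-ones vector is $\mathbf 1$, and $s_+:=\max(s,0)$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, with vertices $e_i$ and center $\bar p_k$. The entropy is $H(p):=-\sum_i p_i\ln p_i$, and $H_2(s):=H(s,1-s)$. Throughout,
$$c:=\ln2-\tfrac12\approx0.193,\qquad \ell_1:=0,\qquad \ell_k:=\ln k-c\quad(k\ge2).$$

### A. Formulas and robustness

A *formula* $\psi$ is built from $k$ arguments by $\wedge$ and $\vee$. Its robustness $\rho^\psi:\mathbb R^k\to\mathbb R$ is obtained by reading these as $\min$ and $\max$. This covers bounded-time STL in positive normal form on a finite time grid. There, an argument is the value of a predicate, or of its negation, at one sampling instant. Lower bounds treat the arguments as independent variables. A formula is *read-once* if each argument occurs exactly once.

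A *minterm* $S$ is a minimal set of arguments whose truth forces $\psi$ to be true. A *maxterm* $T$ is a minimal set whose falsity forces $\psi$ to be false. Every minterm meets every maxterm, and
$$\rho^\psi(a)=\max_S\min_{i\in S}a_i=\min_T\max_{i\in T}a_i.\tag{1}$$

### B. Prescribed performance control

The system in [1] is $\dot x=f(x)+g(x)u+w$, with $gg^T$ positive definite and $w$ bounded. Let $h=(h_1,\dots,h_k)$ be the predicate functions, and let $\tilde\rho:=\sigma\circ h$, where $\sigma$ under-approximates the minimum. The control law is
$$u=-\epsilon(x,t)\,g^T(x)\nabla\tilde\rho(x),\tag{2}$$
where the scalar $\epsilon$ diverges at the funnel boundary. The analysis uses that $\tilde\rho$ is concave, has a locally Lipschitz gradient, and has bounded superlevel sets. To prescribe a robustness level $r$, the design needs $r<\sup_x\tilde\rho(x)$. We call such a level *admissible*.

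### C. Curvature and strong concavity

**Definition 1.** A function $\sigma:\mathbb R^k\to\mathbb R$ is *semiconvex* if
$$\sigma(a)\le\theta\sigma(a+(1-\theta)v)+(1-\theta)\sigma(a-\theta v)+\tfrac12\theta(1-\theta)\|v\|_\infty^2\tag{3}$$
for all $a,v\in\mathbb R^k$ and $\theta\in[0,1]$. It is *semiconcave* if $-\sigma$ is semiconvex. It has *curvature at most $L$* if $\sigma/L$ has both properties. It is *monotone* if it is nondecreasing in each argument, and *shift invariant* if $\sigma(a+t\mathbf 1)=\sigma(a)+t$.

A function of finite curvature is continuously differentiable [16, Corollary 3.3.8]. Curvature at most $L$ means that $t\mapsto\sigma(a+tv)$ has an $L$-Lipschitz derivative whenever $\|v\|_\infty\le1$. The curvature is therefore exactly the worst-case Lipschitz constant of $\nabla\tilde\rho$ in (2), taken over affine predicates with $\|\nabla h_i\|_2\le1$.

A function $N$ on $\Delta_k$ is *strongly concave* if
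$$N(\theta p+(1-\theta)q)\ge\theta N(p)+(1-\theta)N(q)+\tfrac12\theta(1-\theta)\|p-q\|_1^2,$$
and *strongly convex* if $-N$ is strongly concave. Let $\mathcal V_k$ be the set of finite, nonnegative, upper semicontinuous, strongly concave functions on $\Delta_k$. Its members are continuous, because finite concave functions on a simplex are lower semicontinuous [17, Theorem 10.2].

**Lemma 1.**

(a) For $N\in\mathcal V_k$, the function
$$\sigma_N(a):=\min_{p\in\Delta_k}\big(p^Ta-N(p)\big)$$
is concave, monotone, and shift invariant, and has curvature at most one. Moreover, $0\le\min_ia_i-\sigma_N(a)\le\max N$, with equality on the right at $a=0$.

(b) If $\sigma$ is semiconvex, then $\Phi(p):=\sup_a(\sigma(a)-p^Ta)$ is lower semicontinuous, and is strongly convex on every face of $\Delta_k$ on which it is finite.

*Proof.* (a) If $p$ attains the minimum at $a$, strong concavity gives
$$q^Ta-N(q)\ge\sigma_N(a)+\tfrac12\|q-p\|_1^2\quad\text{for all }q\in\Delta_k.$$
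Hence $\sigma_N(a+v)\ge\sigma_N(a)+p^Tv-\frac12\|v\|_\infty^2$, which implies (3). The other claims follow directly from the definition and $N\ge0$.

(b) A supremum of affine functions is lower semicontinuous. In (3), bound the two values of $\sigma$ on the right by using $\Phi(p)$ and $\Phi(q)$. This gives
$$\Phi(\theta p+(1-\theta)q)\le\theta\Phi(p)+(1-\theta)\Phi(q)+\theta(1-\theta)\big[(p-q)^Tv+\tfrac12\|v\|_\infty^2\big].$$
The minimum of the bracket over $v$ is $-\frac12\|p-q\|_1^2$. ∎

## III. Casting Smoothing into a Problem on the Simplex

**Definition 2.** A *smoothing* of $\psi$ is a function $\sigma\le\rho^\psi$ with curvature at most one. Its *loss* is $\sup_a(\rho^\psi(a)-\sigma(a))$. The infimum of the loss over monotone smoothings is $\delta(\psi)$. For the conjunction of $k$ arguments, we write $\delta_k$.

Unit curvature is only a normalization. Replacing $\sigma(a)$ by $\sigma(La)/L$ multiplies the curvature by $L$ and divides the loss by $L$.

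**Example 1.** Repeated use of [1, Assumption 2] gives $\sigma_H(a)=-\ln\sum_ie^{-a_i}$. For $k\ge2$, it has curvature one and loss $\ln k$.

**Problem 1.** Determine $\delta_k$, and determine the largest value of $\delta(\psi)$ over formulas with $k$ arguments.

Define
$$V(p):=\inf_{N\in\mathcal V_k}N(p),\qquad p\in\Delta_k.$$
The class $\mathcal V_k$ contains $H$ and is closed under pointwise infima. Thus $V\in\mathcal V_k$. Since $V$ is symmetric and concave, its maximum is at $\bar p_k$.

Let $\Phi\ge0$ be finite, lower semicontinuous, and strongly convex on $\Delta_k$. Then $p\mapsto\sum_ip_i\Phi(e_i)-\Phi(p)$ belongs to $\mathcal V_k$, so
$$\sum_ip_i\Phi(e_i)\ge V(p).\tag{4}$$

**Lemma 2.** We have $\delta_k=V(\bar p_k)$. No smoothing of the conjunction, monotone or not, has a smaller loss.

*Proof.* The smoothing $\sigma_V$ has loss $V(\bar p_k)$. If $\sigma$ has finite loss $\delta$, then $\Phi(p):=\delta+\sup_a(\sigma(a)-p^Ta)$ takes values in $[0,\delta]$ on $\Delta_k$. Lemma 1(b) and (4) give $\delta\ge V(\bar p_k)$. ∎

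We first compare $V$ with an explicit function, which gives Theorem 1. Theorems 2 and 3 then construct smoothings of general formulas, and Theorem 4 uses (4) to bound their loss from below.

## IV. Optimal Smoothing of Conjunctions

Entropy has more concavity than is needed when one probability exceeds $1/2$. To remove the excess, set $\chi(s):=0$ for $s\le1/2$ and
$$\chi(s):=\ln2-H_2(s)-2(s-\tfrac12)^2\quad\text{for }s\ge\tfrac12.$$
This function is nonnegative and $C^2$ on $[0,1)$. It satisfies $\chi(1)=c$, and $\chi''(s)=\frac1{s(1-s)}-4$ on $[\frac12,1)$. Define
$$U(p):=H(p)+\sum_i\chi(p_i)-c.$$
Also define $\vartheta\ge0$ by $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(s)=3\min(s,1-2s)_+$. Then
$$\vartheta(1)=\int_0^1(1-s)\vartheta''(s)\,ds=\frac{13}{72}.$$

We will test strong concavity in the following directions. Split the support of $p$ into nonempty sets $A$ and $B$, with masses $\alpha$ and $\beta$, and put
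$$v_i:=p_i/\alpha\quad(i\in A),\qquad v_i:=-p_i/\beta\quad(i\in B),\tag{5}$$
with all other entries zero. Since $\|v\|_1=2$, for small $t$ we have
$$V(p+tv)+V(p-tv)-2V(p)\le-4t^2.\tag{6}$$

**Lemma 3.** The function $U$ belongs to $\mathcal V_k$, and
$$0\le U(p)-V(p)\le\vartheta(1)-\sum_i\vartheta(p_i)\le\frac{13}{72}.\tag{7}$$
In particular, $V\ge H-\frac38$.

*Proof.* Step A shows that $U\in\mathcal V_k$, which gives the first inequality. Step B proves the second by a maximum principle.

*Step A.* Let $p$ be an interior point and let $\sum_iv_i=0$. If all $p_i\le1/2$, the Cauchy–Schwarz inequality gives
$$-U''(p)[v,v]=\sum_i v_i^2/p_i\ge\|v\|_1^2.$$
Otherwise, suppose that $p_1>1/2$. Put $b:=\sum_{i>1}|v_i|$, so that $b\ge|v_1|$. Then
$$-U''(p)[v,v]\ge\frac{v_1^2}{p_1}+\frac{b^2}{1-p_1}-\chi''(p_1)v_1^2=\frac{b^2-v_1^2}{1-p_1}+4v_1^2\ge2b^2+2v_1^2\ge\|v\|_1^2.$$
By continuity, $U$ is strongly concave on $\Delta_k$. It vanishes at the vertices and is therefore nonnegative.

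*Step B.* Let $W(p):=U(p)+\sum_i\vartheta(p_i)-\vartheta(1)$, which also vanishes at the vertices. Fix $\theta\in(0,1)$, and suppose that $V-\theta W$ attains its minimum at a point $p$ that is not a vertex.

Choose the partition in (5) with $\alpha\ge\beta$ and with $b:=\alpha-\beta$ as small as possible. Along $v$,
$$-W''(p)[v,v]=\frac1{\alpha\beta}-\sum_iv_i^2(\chi''+\vartheta'')(p_i).\tag{8}$$
We claim that this is at most $4$. If $A=\{i\}$, then $v_i=1$ and $\chi''(p_i)=1/(\alpha\beta)-4$, which proves the claim.

Suppose that $|A|\ge2$. Moving $i\in A$ to $B$ cannot reduce the imbalance, so $p_i\ge b$ for all $i\in A$. Hence $\alpha\ge2b$, which gives $\beta\ge1/3$. Also $p_i\le\alpha-b=\beta$, so $1-2p_i\ge b$. Thus $\vartheta''(p_i)\ge3b$ on $A$, and
$$\sum_{i\in A}v_i^2\vartheta''(p_i)\ge\frac{3b^2}{\alpha}\ge\frac{b^2}{\alpha\beta}=\frac1{\alpha\beta}-4.$$
The claim again follows from (8).

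By (6), the second difference of $V-\theta W$ along $v$ is at most $-4(1-\theta)t^2+o(t^2)$. This contradicts minimality. The minimum is therefore attained at a vertex, so $V\ge\theta W$. Letting $\theta\to1$ proves (7). Finally, $U\ge H-c$ and $c+13/72<3/8$. ∎

The correction $\vartheta$ pays for distributions with several large entries that cannot be split evenly. The next lemma removes this cost when all entries are small. It uses a martingale in which large entries emerge one at a time.

**Lemma 4.** We have $U(p)-V(p)\to0$ as $\|p\|_\infty\to0$, uniformly in $k$.

*Proof.* Write $D:=U-V$. For $s\in[0,1]$, define
$$d(s):=\lim_{\eta\downarrow0}\ \sup\big\{D(p):\ k\ge2,\ p\in\Delta_k,\ |p_1-s|\le\eta,\ \max_{i>1}p_i\le\eta\big\}.$$
This function is upper semicontinuous. By (7), $0\le d\le1$ and $d(1)=0$. Step A proves that $d(s)\le(1-s)d(0)$. Steps B and C use this to prove $d(0)=0$, which is the assertion.

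*Step A.* Fix $s\in(0,1)$. Take a sequence of distributions with $p_1\to s$, $\max_{i>1}p_i\to0$, and $D(p)\to d(s)$.

If $s\ge1/2$, let $A=\{1\}$. Otherwise, add small entries to $\{1\}$ until the mass of $A$ first reaches $1/2$. In both cases, the mass $\alpha$ tends to $\bar\alpha:=\max(s,1/2)$.

Let $v$ be as in (5), and fix a small $t>0$. The first entries of $p\pm tv$ tend to $s\pm ts/\bar\alpha$, and the others tend uniformly to zero. The entropy $H(p+tv)$ equals $H_2(\alpha+t)$ plus an affine function of $t$. Hence the second difference of $U$ converges to that of
$$\varphi(t):=H_2(\bar\alpha+t)+\chi(s+ts/\bar\alpha).$$
In both cases, $\varphi''(0)=-4$. Together with (6), this gives
$$d(s+ts/\bar\alpha)+d(s-ts/\bar\alpha)-2d(s)\ge-o(t^2).$$
For $\theta>0$, the upper semicontinuous function $d(s)-(1-s)d(0)-\theta s(1-s)$ therefore has no maximum in $(0,1)$. It vanishes at both endpoints. Letting $\theta\to0$ gives $d(s)\le(1-s)d(0)$.

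By compactness of $[0,1]$ and symmetry of $D$, for each $\kappa>0$ there is an $\eta_\kappa>0$, independent of $k$, such that
$$D(q)\le(1-q_i)d(0)+\kappa\quad\text{whenever }\max_{j\ne i}q_j\le\eta_\kappa.\tag{9}$$

*Step B.* Fix $\zeta\in(0,1/4)$. Take a sequence of distributions with $\eta:=\|p\|_\infty\to0$ and $D(p)\to d(0)$. By continuity, we may assume that all their entries are positive. For independent standard Brownian motions $B_i$, set
$$y_i(t):=p_ie^{B_i(t)-t/2},\qquad Z:=\sum_iy_i,\qquad Q:=\sum_iy_i^2.$$
Each $y_i$ is a martingale and tends almost surely to $y_i(\infty):=0$. Let $\tau_i$ be its hitting time of $\zeta$, and let $\tau:=\min_i\tau_i$. Finite hitting times are almost surely distinct. Put
$$R:=Q(\tau)-\zeta^2\,1_{\{\tau<\infty\}}.$$
We show that $\mathbb ER\to0$.

Under the change of measure with density $y_j(t)/p_j$, the variable $\ln y_j(t)$ is Gaussian with variance $t$. Its density is at most $(2\pi t)^{-1/2}$, so
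$$\mathbb E[y_j(t)^2;\,y_j(t)<\zeta]\le p_j\zeta(2\pi t)^{-1/2}.$$
The left side is also at most $\mathbb Ey_j(t)^2=p_j^2e^t$. It is thus at most $p_j\omega$, where
$$\omega:=\sup_{t>0}\min(t^{-1/2},\eta e^t)\to0.$$

For $\eta\le\zeta/2$, the maximal inequality gives $\mathbb P(\tau_j>t)\ge1/2$. Given $\tau=\tau_i=t$, independence shows that each other $y_j$ has its law conditioned on $\tau_j>t$. Its conditional second moment at time $t$ is thus at most $2p_j\omega$. Summing over $j$ gives $\mathbb ER\le2\omega$.

The process stopped at $\tau$ is bounded. For small $\eta$, Itô's formula now gives
$$\mathbb E(Z(\tau)-1)^2=\mathbb E\int_0^\tau Q\,dt=\mathbb EQ(\tau)-Q(0)\le2\zeta^2.\tag{10}$$
Let $\tau'$ be the minimum of $\tau$ and the first time at which $Z=1/2$. It is almost surely finite. Let $\mathcal E:=\{Z(\tau')>1/2\}$. On $\mathcal E$ we have $\tau'=\tau$. By (10) and Doob's inequality,
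$$\mathbb P(\mathcal E^c)\le8\zeta^2\le\tfrac12.\tag{11}$$

*Step C.* Write $q:=y/Z$ and $K(y):=Z\,(H(q)-c-V(q))$. Up to time $\tau'$, all $q_i\le2\zeta<1/2$, so $K=ZD(q)$.

Suppose first that $V$ is smooth. For a sign vector $\varsigma\in\{-1,1\}^k$, put $m:=q^T\varsigma$ and $v_i:=q_i(\varsigma_i-m)$. Then
$$-H''(q)[v,v]=\|v\|_1=1-m^2.$$
The second derivative of $K$ in the direction $(\varsigma_iy_i)_i$ is
$$Z\,(H-V)''(q)[v,v]\ge Z\big[(1-m^2)^2-(1-m^2)\big]\ge-Zm^2.$$
Averaging over all sign vectors gives $\sum_iy_i^2\partial_i^2K\ge-Q/Z\ge-2Q$ up to time $\tau'$. For fixed $k$, the stopped process $K(y)$ is bounded. Itô's formula and (10) therefore yield
$$D(p)\le\mathbb EK(y(\tau'))+2\zeta^2.\tag{12}$$

For nonsmooth $V$, apply this argument to
$$V_\theta(q):=(1-\theta)^{-2}\,\mathbb EV((1-\theta)q+\theta X),$$
where $X$ has a smooth density compactly supported in the relative interior of $\Delta_k$. These functions are smooth and strongly concave. For fixed $k$, they converge uniformly to $V$ as $\theta\to0$. Hence (12) holds in general.

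On $\mathcal E^c$, we have $K(y(\tau'))\le1$. On $\mathcal E$, one entry of $q(\tau)$ equals $\zeta/Z(\tau)$, and all others are at most $2\sqrt R$. Since $\mathbb EZ(\tau)=1$, (9) and (11) give
$$\mathbb EK(y(\tau'))\le(1-\zeta/2)\,d(0)+\kappa+\mathbb E[Z(\tau);\,2\sqrt R>\eta_\kappa]+8\zeta^2.$$
The expectation on the right tends to zero by the Cauchy–Schwarz inequality, (10), and $\mathbb ER\to0$.

Insert this bound into (12), let $\eta\to0$, and then let $\kappa\to0$. We obtain $d(0)\le(1-\zeta/2)d(0)+10\zeta^2$, so $d(0)\le20\zeta$. Since $\zeta$ was arbitrary, $d(0)=0$. ∎

**Theorem 1.** Let $k\ge2$. Every smoothing of the conjunction, monotone or not, has loss at least $\delta_k$, where
$$\ln\frac k2+\frac12-\frac{13}{72}\le\delta_k\le\ln\frac k2+\frac12,\qquad \delta_k=\ln\frac k2+\frac12-o(1).$$
The upper bound is the loss of the concave, monotone, shift-invariant smoothing $\sigma_U$. If $a_1$ is a smallest entry of $a$ and $\nu:=-\ln\sum_{i>1}e^{-a_i}-a_1$, then
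$$\sigma_U(a)=\begin{cases}-\ln\sum_ie^{-a_i}+c,&\nu\le0,\\[2pt] a_1-\frac18(2-\nu)_+^2,&\nu\ge0.\end{cases}\tag{13}$$

*Proof.* Since $\max U=U(\bar p_k)=\ell_k$, Lemmas 1–4 give everything except (13). The objective $p^Ta-U(p)$ is convex, so it suffices to find a local minimizer.

If $\nu<0$, the distribution $p_i\propto e^{-a_i}$ has all entries below $1/2$. Near it, $U=H-c$, so it is a local minimizer. This gives the first case.

Let $\nu>0$. For $p=(1-t,tq)$ with $t\le1/2$ and $q\in\Delta_{k-1}$, we have $U(p)=tH(q)+2t(1-t)$. Minimizing over $q$ leaves $a_1+(\nu-2)t+2t^2$. Its minimizer is $t=(2-\nu)_+/4<1/2$, which gives the second case. Continuity covers $\nu=0$. ∎

**Corollary 1.** Let $h_1,\dots,h_k$ be concave with locally Lipschitz gradients. Suppose that $\min_ih_i$ has bounded superlevel sets and maximum $\rho^*$, and let $L>0$.

(a) The function $\tilde\rho(x)=\sigma_U(Lh(x))/L$ has the properties listed in Section II-B, and every $r<\rho^*-\ell_k/L$ is admissible.

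(b) Let $h_i(x)=\rho^*+1-\sqrt{1+x_i^2}$ on $\mathbb R^k$. No monotone, shift-invariant under-approximation of the minimum with curvature at most $L$ makes a level $r\ge\rho^*-\delta_k/L$ admissible.

*Proof.* (a) A monotone concave function of concave functions is concave. The chain rule gives the regularity. The remaining claims follow from $0\le\min_ih_i-\tilde\rho\le\ell_k/L$.

(b) Such a function satisfies $\sigma(a)\ge\sigma(0)+\min_ia_i$. Its loss is therefore $-\sigma(0)$, which is at least $\delta_k/L$. Hence $\sigma(h(x))\le\sigma(\rho^*\mathbf 1)\le\rho^*-\delta_k/L$. ∎

## V. Smoothing of General Formulas

We first extend the recursion of [1] to disjunctions. Let $n(\psi)$ be the number of argument occurrences in $\psi$. For an argument, set $\sigma:=a_i$. For subformulas with smoothings $\sigma_1,\sigma_2$ and sizes $n_1,n_2$, set
$$\sigma^{\psi_1\wedge\psi_2}:=-\ln(e^{-\sigma_1}+e^{-\sigma_2}),\qquad \sigma^{\psi_1\vee\psi_2}:=\ln\frac{n_1e^{\sigma_1}+n_2e^{\sigma_2}}{n_1+n_2}.\tag{14}$$

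**Theorem 2.** For every formula $\psi$, the recursion (14) gives a monotone, shift-invariant smoothing with loss at most $\ln n(\psi)$.

*Proof.* Both rules preserve monotonicity and shift invariance. Assume inductively that $\rho_j-\ln n_j\le\sigma_j\le\rho_j$, and put $n:=n_1+n_2$. For a conjunction, $e^{-\rho}\le e^{-\sigma}\le ne^{-\rho}$. For a disjunction, $e^\rho/n\le e^\sigma\le e^\rho$. This proves the loss bound.

Along a line with direction $\|v\|_\infty\le1$, we claim that $|\sigma''|\le1-(\sigma')^2$. This holds for an argument. At either kind of node, there are weights $\pi_j\ge0$ with sum one such that
$$\sigma'=\sum_j\pi_j\sigma_j',\qquad \sigma''=\sum_j\pi_j\sigma_j''\pm\Big(\sum_j\pi_j(\sigma_j')^2-(\sigma')^2\Big).$$
The term in parentheses is nonnegative, so the claim follows from the triangle inequality and induction. Thus the curvature is at most one. ∎

Nested temporal operators reuse samples, so $n(\psi)$ can be exponential in $k$. To obtain a bound in terms of $k$, we smooth the entire formula at once.

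**Lemma 5** (after [12]). Let $\sigma_-\le\sigma_+$, where $\sigma_-$ is semiconvex, monotone, and shift invariant, and $\sigma_+$ is semiconcave. There is a monotone, shift-invariant $\sigma$ with curvature at most one such that $\sigma_-\le\sigma\le\sigma_+$.

*Proof.* Let $\sigma$ be the supremum of all semiconvex, monotone, shift-invariant functions below $\sigma_+$. It has these three properties and lies between $\sigma_-$ and $\sigma_+$. For fixed $v$ and $\theta$, the function
$$a\mapsto\theta\sigma(a+(1-\theta)v)+(1-\theta)\sigma(a-\theta v)-\tfrac12\theta(1-\theta)\|v\|_\infty^2$$
also has the three properties. It lies below $\sigma_+$ because $\sigma_+$ is semiconcave. It therefore lies below $\sigma$, which says that $\sigma$ is semiconcave. ∎

**Theorem 3.** Every formula $\psi$ with $k$ arguments satisfies
$$\delta(\psi)\le\max_S\delta_{|S|}+\max_T\delta_{|T|},\tag{15}$$
where $S$ and $T$ range over its minterms and maxterms. If $k\ge3$, then also
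$$\delta(\psi)\le2\ln\frac{k+1}4+1.\tag{16}$$

*Proof.* Step A reduces both bounds to an inequality for pairs $(S,T)$, and Step B verifies it.

*Step A.* Let $N$ denote either $U$ or $V$. For an index set $I$, let $N_I$ be this function on the simplex over $I$. Put $m_I:=\max N_I$ and $\sigma_I(a):=\sigma_{N_I}((a_i)_{i\in I})$. For a number $\delta$, define
$$\sigma_-(a):=\max_S\big(\sigma_S(a)+m_S\big)-\delta,\qquad \sigma_+(a):=\min_T\big(-\sigma_T(-a)-m_T\big).$$
By Lemma 1 and (1), $\sigma_-\ge\rho^\psi-\delta$ and $\sigma_+\le\rho^\psi$. Moreover, $\sigma_-$ is semiconvex, monotone, and shift invariant, and $\sigma_+$ is semiconcave.

For any distribution $p$ supported on $S\cap T$,
$$\sigma_S(a)+\sigma_T(-a)\le-N_S(p)-N_T(p).$$
Hence $\sigma_-\le\sigma_+$ provided that each pair $(S,T)$ has such a $p$ with
$$m_S+m_T-N_S(p)-N_T(p)\le\delta.\tag{17}$$
In that case, Lemma 5 gives $\delta(\psi)\le\delta$.

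*Step B.* Taking $N=V\ge0$ gives (15). For (16), take $N=U$, and let $p$ be uniform on $S\cap T$. With $j:=|S\cap T|$, the left side of (17) is $\ell_{|S|}+\ell_{|T|}-2\ell_j$. Also $|S|+|T|\le k+j$. There are three cases.

- If $j=1$ and $|S|,|T|\ge2$, this is at most $2\ln\frac{k+1}2-2c$, which equals the bound in (16).
- If $S$ or $T$ is a singleton, it is at most $\ell_k$. This suffices because $8k/(k+1)^2\le3/2<\sqrt e$ for $k\ge3$.
- If $j\ge2$, it is at most $2\ln\frac{k+j}{2j}\le2\ln\frac{k+2}4$. This suffices because $(k+2)/(k+1)<\sqrt e$. ∎

For the lower bounds, form a bipartite graph on the truth assignments in $\{0,1\}^k$. Join a falsifying assignment $z$ to a satisfying assignment $z'$ if they differ in one argument. Let $M_\psi$ be the biadjacency matrix, with rows indexed by falsifying assignments. Its largest singular value $\lambda(\psi)$ is the *spectral sensitivity* [15].

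**Theorem 4.** Every formula satisfies
$$\delta(\psi)\ge2\ln\lambda(\psi)-\tfrac34.\tag{18}$$
Moreover, the following hold for formulas with $k$ arguments.

(a) If $\psi$ is read-once, then $\ln k-\frac34\le\delta(\psi)\le\ln k$.

(b) If $\psi$ states that at least $j$ arguments hold, where $1\le j\le k$, then $\delta(\psi)=\delta_j+\delta_{k+1-j}$.

(c) As $k\to\infty$, $\ \max_\psi\delta(\psi)=2\ln(k/4)+1+o(1)$.

*Proof.* Step A attaches a strongly convex function to each assignment. Step B averages over the edges of the graph, and Step C derives (a)–(c).

*Step A.* Let $\sigma$ be a monotone smoothing with loss at most $\delta<\infty$. The averages
$$\frac1R\int_0^R\big(\sigma(a+t\mathbf 1)-t\big)\,dt$$
have the same properties. For a shift by $s\mathbf 1$, they violate shift invariance by at most $|s|\delta/R$. Their values lie in $[\rho^\psi(a)-\delta,\rho^\psi(a)]$, so they have a pointwise cluster point as $R\to\infty$. All required properties pass to this limit. We may therefore assume that $\sigma$ is shift invariant.

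For a falsifying $z$, let $I_z$ be its set of false arguments. Define $\sigma_z$ on $\mathbb R^{I_z}$ by sending all other arguments of $\sigma$ to $+\infty$. For a satisfying $z'$, let $I_{z'}$ be its set of true arguments, and define $\sigma_{z'}$ by sending all others to $-\infty$. The set $I_z$ contains a maxterm, and $I_{z'}$ contains a minterm. By monotonicity and (1), the limits exist and satisfy
$$\min_{i\in I_{z'}}a_i-\delta\le\sigma_{z'}(a)\le\sigma(a)\le\sigma_z(a)\le\max_{i\in I_z}a_i.\tag{19}$$
They are shift invariant and have curvature at most one. On the respective simplices, put
$$\Phi_z(p):=\sup_a\big(p^Ta-\sigma_z(a)\big),\qquad \Phi_{z'}(p):=\delta+\sup_a\big(\sigma_{z'}(a)-p^Ta\big).$$
Taking $a=0$ shows that both are nonnegative.

Suppose that $z$ and $z'$ differ only in argument $i$. Then $I_z\cap I_{z'}=\{i\}$. By shift invariance, both suprema at $p=e_i$ can be restricted to $a_i=0$. Any two such vectors are restrictions of a single vector in $\mathbb R^k$. Thus (19) gives
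$$\Phi_z(e_i)+\Phi_{z'}(e_i)\le\delta.\tag{20}$$
In particular, each of these convex functions is finite on the face spanned by the arguments of its incident edges. It is strongly convex there by Lemma 1(b), applied to $\sigma_{z'}$ or to $a\mapsto-\sigma_z(-a)$. Hence (4) applies on that face.

*Step B.* Let $\pi$ be a probability distribution on the edges. Average (20), and apply (4) conditionally on each endpoint:
$$\delta\ge\mathbb E_\pi\big[V(\pi(\cdot\mid z))+V(\pi(\cdot\mid z'))\big].\tag{21}$$
By the Perron–Frobenius theorem, there are nonnegative unit vectors $\alpha,\beta$ with $M_\psi\beta=\lambda\alpha$ and $M_\psi^T\alpha=\lambda\beta$. Give the edge $(z,z')$ probability $\alpha_z\beta_{z'}/\lambda$. The marginals are $\alpha_z^2$ and $\beta_{z'}^2$, so
$$\pi(z'\mid z)\,\pi(z\mid z')=\lambda^{-2}$$
on the support of $\pi$. The two conditional entropies therefore sum to $2\ln\lambda$. Since $V\ge H-3/8$, (21) implies (18).

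*Step C.* Consider a disjunction of formulas with disjoint arguments and matrices $M_1,M_2$. Up to zero columns, $M_\psi=[M_1\otimes I,\ I\otimes M_2]$. Hence
$$M_\psi M_\psi^T=M_1M_1^T\otimes I+I\otimes M_2M_2^T,$$
and $\lambda^2=\lambda_1^2+\lambda_2^2$. Transposition gives the same identity for a conjunction. A single argument has $\lambda=1$, so a read-once formula has $\lambda^2=k$. Now (18) and Theorem 2 prove (a).

For (b), take $\pi$ uniform on the edges. Their falsifying endpoints have degree $k+1-j$, and their satisfying endpoints have degree $j$. By (21) and Lemma 2, $\delta\ge\delta_{k+1-j}+\delta_j$. All minterms have size $j$ and all maxterms have size $k+1-j$, so (15) gives equality.

For (c), take $j=\lceil k/2\rceil$ in (b), apply Theorem 1, and compare with (16). ∎

**Remark 1.** The operators (13) and (14) take linearly many elementary operations in $k$ and $n(\psi)$, respectively. We do not claim an efficient evaluation of the smoothing in Theorem 3. Disjunctions also generally destroy concavity, so the results of this section do not by themselves extend the convergence guarantee for (2).

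## VI. Examples

*A three-robot task.* The second task simulated in [1] places three planar robots within $0.1$ of their goals in the maximum norm. Apart from a distant workspace bound, it is a conjunction of $12$ affine predicates with margin $0.1$.

Reflection about the goals permutes these predicates. For a symmetric, concave, monotone, shift-invariant operator, the smoothed optimum is therefore attained at the goals and equals $0.1$ minus the loss. Log-sum-exp gives a positive optimum exactly when its curvature exceeds $10\ln12\approx24.85$. The operator (13) does so when its curvature exceeds $10\ell_{12}\approx22.92$. By Theorem 1, no operator in this class succeeds with curvature at most $21.1$.

*The until operator.* On $n$ samples, let $a_i$ and $b_i$ be the values of its two operands. The robustness is
$$\max_{j\le n}\min(a_1,\dots,a_j,b_j).$$
Smoothing the minima by log-sum-exp and the maximum by log-mean-exp loses $\ln(n(n+1))$ when $a=0$, $b_n=0$, and all other $b_j\to-\infty$. However, the formula has the read-once form
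$$a_1\wedge\big(b_1\vee\big(a_2\wedge(b_2\vee\cdots(a_n\wedge b_n))\big)\big).$$
Applied to this form, (14) loses at most $\ln(2n)$ and has curvature at most one. By Theorem 4(a), no monotone smoothing improves on this by more than $3/4$.

*A majority task.* Suppose that at least $j$ of $2j-1$ robots must satisfy their predicates. Theorem 4(b) gives the optimal loss $2\delta_j$. Up to a vanishing term, this is the largest loss that any formula with this many arguments requires.

## VII. Conclusion

At unit curvature, the log-sum-exp conjunction of [1] can be improved by $\ln2-1/2$, and asymptotically by no more. For monotone smoothings, every read-once formula requires loss $\ln k$ up to an additive constant. The hardest formulas require $2\ln(k/4)+1+o(1)$, and no amount of nesting requires more.

Two questions remain. We do not know whether a logarithmic loss can always be achieved with efficient evaluation when subformulas are shared. We also do not know whether the lower bounds of Theorem 4 hold without monotonicity.

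## References

[1] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," *IEEE Conference on Decision and Control*, 2017.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," *FORMATS/FTRTFT*, 2004.

[3] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," *FORMATS*, 2010.

[4] Y. V. Pant, H. Abbas, and R. Mangharam, "Smooth operator: Control using the smooth robustness of temporal logic," *IEEE Conference on Control Technology and Applications*, 2017.

[5] Y. Gilpin, V. Kurtz, and H. Lin, "A smooth robustness measure of signal temporal logic for symbolic control," *IEEE Control Systems Letters*, vol. 5, 2021.

[6] S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, "SparseMax-dSTL: Sound robustness with horizon-independent gradient allocation for temporal logic trajectory optimization," arXiv:2610.23837, 2026.

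[7] P. Varnai and D. V. Dimarogonas, "On robustness metrics for learning STL tasks," *American Control Conference*, 2020.

[8] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

[9] T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing," arXiv preprint, 2025.

[10] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, 1975.

[11] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[12] V. Kryštof, "Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\mathrm{loc}}$ functions," *Commentationes Mathematicae Universitatis Carolinae*, vol. 59, 2018.

[13] B. W. Reichardt, "Span-program-based quantum algorithm for evaluating unbalanced formulas," *Theory of Quantum Computation, Communication, and Cryptography*, 2011.

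[14] E. Koutsoupias, "Improvements on Khrapchenko's theorem," *Theoretical Computer Science*, vol. 116, 1993.

[15] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal, "Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem," *ACM Symposium on Theory of Computing*, 2021.

[16] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
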